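\documentclass{article}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{fact}
\declaretheorem{requirement}
\declaretheorem{definition}
\declaretheorem{example}

\newcommand{\Rls}{R^T_{\mathrm{localswap}}}
\newcommand{\Vobl}{\mathcal{V}_{\mathrm{obl}}}
\newcommand{\Vad}{\mathcal{V}_{\mathrm{ad}}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\lcp}{\mathrm{lcp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{On the Minimax Rate of Local Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local swap regret compares each action of a learner with its neighbors in a possibly infinite graph. On graphs of out-degree $D$, the algorithm of Bowling and Zinkevich reaches average regret $\eps$ after roughly $D^{1/\eps}$ rounds. We give an algorithm that lowers the base of this exponential from $D$ to $1+\ln(D+1)$ on every utility sequence fixed in advance. We then prove that the new base is optimal up to a universal constant factor, however small $\eps$ is. We also prove that the optimal base is exactly $D$ when utilities may react to the learner's past actions. The minimax average regret after $T$ rounds is therefore asymptotic to $\ln\ln D/\ln T$ in the first setting, for large $D$, and to $\ln D/\ln T$ in the second.
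\end{abstract}

\section{Introduction}

An online learner with infinitely many actions and arbitrary bounded utilities cannot compete with the best action in hindsight. It can still try to ensure that none of its actions would have been improved by a small change. \citet{BZ12} formalized this goal as local swap regret, where the small changes are the edges of a directed graph. Their main theorem shows that the average regret can be made arbitrarily small on any graph of bounded out-degree $D$. The guarantee is slow to take effect. To reach regret $\eps$ it pays for every edge within distance $1/\eps$ of a starting action, and there can be about $D^{1/\eps}$ such edges.

In this work we determine how much of that cost is necessary. The answer depends on whether the utilities can react to the learner. If they cannot, then with
\[
\kappa=1+\ln(D+1),
\]
we show that $O(\eps^{-9}\kappa^{2})\cdot\kappa^{1/\eps}$ rounds suffice on every graph, and that $\kappa^{-4}(\kappa/256)^{1/\eps}$ rounds are necessary in the worst case. The algorithm treats the first use of a neighbor as a purchase, whose price is the cost of all the learning that must then be done beyond that neighbor. If the utilities can react, we show that no algorithm improves on the base $D$. Together these results give the minimax rate up to constants for all $D\ge2$ and all horizons, along with its asymptotic leading constant.

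\section{Background}

In round $t$ the learner chooses an action $a^t\in A$, possibly at random, and then observes a utility function $u^t:A\to\mathbb{R}$.

\begin{requirement}\label{req:bounded}
There is a known $\Delta>0$ such that $|u^t(a)-u^t(a')|\le\Delta$ for all $t$, $a$ and $a'$.
\end{requirement}

An \emph{oblivious} adversary chooses $u^1,u^2,\ldots$ before play starts. An \emph{adaptive} adversary may let $u^t$ depend on $a^1,\ldots,a^{t-1}$. Either may randomize.

Let $G=(A,E)$ be a directed graph of out-degree at most $D$. Local swap regret is
\[
\Rls=\sum_{a\in A}\ \max_{a':(a,a')\in E}\left(\sum_{t=1}^T 1(a^t=a)\bigl(u^t(a')-u^t(a)\bigr)\right)^{+},
\]
where an empty maximum is zero. Fix a vertex $\rt$. Let $V_L$ be the set of vertices reachable from it in at most $L$ steps, and let $E_L$ be the set of edges that start in $V_L$. The main theorem of \citet{BZ12} is that a biased form of regret matching satisfies
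\begin{equation}\label{eq:bz}
\frac1T E[\Rls]\le\frac{\Delta}{L+1}+\Delta\sqrt{\frac{D|E_L|}{T}}.
\end{equation}
In the worst case $|E_L|$ has order $D^{L+1}$. They give no lower bound for local regret.

\subsection{Large Action Spaces}

When $G$ is complete on $N$ actions, $\Rls$ is ordinary swap regret. \citet{BM07} make its average at most $\eps\Delta$ in $O(N\log N/\eps^2)$ rounds. \citet{DDFG24} and \citet{PR24} need only $(\eps^{-1}\log N)^{O(1/\eps)}$ rounds for the \emph{distributional} version, in which $1(a^t=a)$ is replaced by the probability of playing $a$. Both papers also prove lower bounds. The optimal rate for ordinary swap regret is now known up to constant factors by work of \citet{Zou26}, which we cite through the account of \citet{Tang26}. It includes a lower bound of $(\log N)^{\Omega(1/\eps)}$ rounds when $N\ge(1/\eps)^{1/\eps}$.

These algorithms can be applied to local regret. One restricts play to $V_L$ and penalizes each action by $2\Delta/L$ times its distance from the root, so that actions at distance $L$ prefer the root. Taking the better of this reduction and \eqref{eq:bz}, the best guarantee we can extract from earlier work is
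\[
\min\{D,\ \eps^{-1}\log D\}^{O(1/\eps)}\quad\text{rounds.}
\]
The newer algorithms thus lose their advantage as $\eps$ shrinks. The lower bounds for complete graphs have a similar limitation. A complete graph of degree $D$ is learned in $O(D\log D/\eps^2)$ rounds, so it cannot show that exponentially many rounds are needed as $\eps\to0$ with $D$ fixed. Our upper and lower bounds assume no relation between $D$ and $\eps$.

\section{Minimax Local Regret}

We measure the difficulty of degree-$D$ graphs by
\[
\Vobl(D,T)=\sup_{G}\ \inf_{\text{learner}}\ \sup_{\text{oblivious adversary}}\ \frac{E[\Rls]}{\Delta T},
\]
where $G$ ranges over graphs of out-degree at most $D$. We define $\Vad(D,T)$ in the same way with adaptive adversaries. Both concern the actions actually played, and $\Vobl\le\Vad\le1$.

It is convenient to treat staying in place as one more edge. Let $K=D+1$, so that $\kappa=1+\ln K$. For each action $a$, list $a$ and its out-neighbors as $\nu_1(a),\ldots,\nu_K(a)$, with repetitions if necessary. Define $g^t_a\in[-1,1]^K$ by $g^t_{a,j}=(u^t(\nu_j(a))-u^t(a))/\Delta$. The entries of $g^t_a$ differ from each other by at most $1$, and
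\begin{equation}\label{eq:regret}
\Rls/\Delta=\sum_{a\in A}\max_{j}\sum_{t=1}^T1(a^t=a)\,g^t_{a,j}.
\end{equation}

\begin{example}\rm
\citet{BZ12} propose the hypercube as the graph for online Max-SAT on $n$ variables. Here $D=n$, and $\kappa<8$ for $n=1000$. Their graph on decision trees over $n$ variables has the degree bound $D=(n+1)2^{n+1}$, for which $\kappa=O(n)$.
\end{example}

\section{An Algorithm for Oblivious Adversaries}
\label{sec:upper}

Suppose each action runs an experts algorithm over its neighbors, as in \citet{BM07}. The recommendations define a random walk from the root. If we play a uniformly random one of its first $L+1$ positions, the gains from following the recommendations telescope to at most $\Delta/(L+1)$. \citet{ZAFS24} use the same averaging in place of a fixed point. What remains is a start-up cost for each experts algorithm that is ever used, so we need to keep their number small.

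We therefore charge an experts algorithm a fee of $\lambda$ times the \emph{largest} probability it has ever given to each expert. For $m\in(0,1]$ and $p\in[0,1]$, let
\[
\psi_m(p)=p\ln\max(m,p)-\max(m,p).
\]

\begin{definition}
The $(\eta,\lambda)$-fee learner starts with $m^0=(1/K,\ldots,1/K)$. Having received gain vectors $g^1,\ldots,g^{s-1}$, it outputs the probability vector $p^s$ that maximizes
\[
\sum_{r<s}\ip{p}{g^r}-\frac1\eta\sum_{j=1}^K p_j\ln p_j-\lambda\sum_{j=1}^K\psi_{m^{s-1}_j}(p_j),
\]
and sets $m^s_j=\max(m^{s-1}_j,p^s_j)$ for every $j$.
\end{definition}

For $\lambda=0$ this is exponential weights. Lemma~\ref{lem:fee} shows that its regret plus its fees exceeds the usual exponential weights bound by at most $\lambda\kappa$, regardless of the horizon. The function $\psi$ is modeled on the pathwise proof of Doob's $L\log L$ inequality \citep{ABPST13}.

We arrange fee learners in a forest and round their outputs with fixed random thresholds, a device familiar from online covering \citep{BN09}.

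\begin{definition}\label{def:forest}
Let $L\ge1$ be an integer and $\eta\in(0,1]$. Set
\[
W=\lceil L/\eta^2\rceil,\qquad M=W(L+1),\qquad \lambda_\ell=\frac{M+1}{\eta}\bigl(\kappa^{L-\ell}-1\bigr).
\]
The $(\eta,L)$-forest algorithm uses $W$ complete $K$-ary trees of depth $L$. Each node $x$ is labeled with an action $v(x)$. Nodes of depth $0$ are labeled $\rt$, and the $j$th child $xj$ of $x$ is labeled $\nu_j(v(x))$. Each node of depth $\ell$ has its own $(\eta,\lambda_\ell)$-fee learner. Each node $x$ of positive depth has an independent threshold $\theta_x$, drawn once, uniformly from $[0,1]$. Round $t$ proceeds as follows.
\begin{enumerate}
\item All nodes of depth $0$ are awake. An awake node $x$ obtains a vector $p^t_x$ from its learner. A child $xj$ is awake if and only if $x$ is awake and $\theta_{xj}\le p^t_{x,j}$.
\item The algorithm draws $x^t$ uniformly from the awake nodes and plays $a^t=v(x^t)$.
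\item Every awake node $x$ passes $g^t_{v(x)}$ to its learner. The other learners skip the round.
\end{enumerate}
\end{definition}

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
On any directed graph of out-degree at most $D$, with any root, any oblivious adversary and any $T$, the $(\eta,L)$-forest algorithm satisfies
\[
\frac1TE[\Rls]\le\frac{\Delta}{L+1}+2\Delta\eta+\frac{2\Delta(L+1)\kappa^{L+1}}{\eta^3T}.
\]
In particular, the choice $\eta=\min\{1,((L+1)\kappa^{L+1}/T)^{1/4}\}$ gives
\begin{equation}\label{eq:main}
\frac1TE[\Rls]\le\frac{\Delta}{L+1}+4\Delta\left(\frac{(L+1)\,(1+\ln(D+1))^{L+1}}{T}\right)^{1/4}.
\end{equation}
\end{restatable}

Appendix~\ref{app:upper} contains the proof. An awake node has one awake child on average, so about $W$ nodes are awake at each depth, and the gains telescope as they did for the walk. A child is ever awake with probability equal to the largest weight its parent gives it. Hence the parent's fees pay for the expected start-up costs of its children. The parent's own start-up cost is then about $\kappa$ times that of a child, and this produces the factor $\kappa^{L+1}$.

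The first terms of \eqref{eq:bz} and \eqref{eq:main} agree, and $\kappa<D$ for every $D\ge3$. For $\eps\in(0,1]$, taking $L=\lceil1/\eps\rceil$ and $\eta=\eps^2/8$ gives average regret at most $\eps\Delta$ after $O(\eps^{-9}\kappa^{1/\eps+2})$ rounds.

The forest need not be stored, since a node can be created when it first wakes. On average $M=O(L^2/\eta^2)$ nodes are awake in a round. Each reads $D+1$ utilities and finds its vector by a one-dimensional search for a Lagrange multiplier.

Theorem~\ref{thm:upper} also bounds distributional regret. The law of $a^t$ is a function of $u^1,\ldots,u^{t-1}$, and by Jensen's inequality these laws satisfy \eqref{eq:main} on every utility sequence. This includes sequences chosen after seeing the laws.

\section{Matching Lower Bounds}
\label{sec:lower}

\subsection{Oblivious Adversaries}

The base $\kappa$ can be improved by at most a constant factor.

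\begin{restatable}{theorem}{thmlower}\label{thm:lower}
For all $D\ge2$ and $T\ge1$,
\[
\Vobl(D,T)\ge\max\left\{\frac{\log_2\kappa-8}{\log_2T+4\log_2\kappa},\ \ \frac{1}{322(\log_2T+16)}\right\}.
\]
\end{restatable}

The first bound says that regret $\eps\Delta$ requires $T\ge\kappa^{-4}(\kappa/256)^{1/\eps}$. The second says that exponentially many rounds are needed even at out-degree two.

Appendix~\ref{app:lower} contains the proof. As in \citet{DDFG24} and \citet{PR24}, time sweeps across the leaves of a tree, and the learner does not know how long an action will stay useful. Hidden lifetimes are also central in \citet{Tang26}. The additional difficulty here is that the degree must not grow with the tree, while every action in the graph must have a better neighbor in every round.

We place a utility peak at the current leaf. Each tree node has a pointer that tours a small neighborhood once and always faces the peak, like a rotor in an Eulerian walk \citep{PDDK96}. An action at a node is a guess of a secret bit string, and each move of the pointer reveals one bit. We swap the action to the place where the pointer stood just before the guess was refuted. A surviving guess lasts at most one more move on average, so the swap heads almost straight for the peak. Degree $D$ allows strings of length $\Theta(\log D)$, and so neighborhoods of radius $\log_2\log_2D-O(1)$.

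\subsection{Adaptive Adversaries}

The restriction to oblivious adversaries in Theorem~\ref{thm:upper} is necessary.

\begin{restatable}{theorem}{thmadaptive}\label{thm:adaptive}
For all $D\ge2$ and $T\ge1$,
\[
\Vad(D,T)\ge\frac{1}{\log_DT+15\sqrt{1+\log_DT}}.
\]
Conversely, for every graph of out-degree at most $D$, every root and every $L$, there is an algorithm that guarantees against adaptive adversaries
\[
\frac1TE[\Rls]\le\frac{\Delta}{L+1}+\Delta\sqrt{\frac{|V_L|\ln(D+1)}{2T}}.
\]
\end{restatable}

Appendix~\ref{app:adaptive} contains the proof. The upper bound is a routine analysis of the walk from the start of Section~\ref{sec:upper}, and it modestly sharpens \eqref{eq:bz}. The lower bound is the substantial part. On the $D$-ary tree, the adversary lowers the utility of a vertex according to how many previously played vertices a random descent from it would meet. A small random bonus makes the first play of a vertex costly as well.

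\begin{corollary}
With universal constants, for all $D\ge2$ and $T\ge2$,
\[
\Vobl(D,T)=\Theta\left(\min\left\{1,\frac{\ln\kappa}{\ln T}\right\}\right),\qquad
\Vad(D,T)=\Theta\left(\min\left\{1,\frac{\ln D}{\ln T}\right\}\right).
\]
Moreover, $\Vobl(D,T)=(1+o(1))\ln\ln D/\ln T$ whenever $D\to\infty$ and $\log_\kappa T\to\infty$, and $\Vad(D,T)=(1+o(1))\ln D/\ln T$ whenever $\log_DT\to\infty$.
\end{corollary}

\begin{proof}
Let $\Lambda=\log_\kappa T$ in the oblivious case and $\Lambda=\log_DT$ in the adaptive case. Both bases are at least $2$. For bounded $\Lambda$, use the upper bound $1$. For large $\Lambda$, take $L+1=\lfloor\Lambda-9\log_2\Lambda\rfloor$. The second term of \eqref{eq:main} is then at most $4\Delta/\Lambda^2$. So is the second term in Theorem~\ref{thm:adaptive}, because $|V_L|\ln(D+1)\le2D^{L+1}$. Both values are therefore at most $(1+o(1))/\Lambda$, uniformly in $D$.

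The adaptive lower bound is immediate from Theorem~\ref{thm:adaptive}. In the oblivious case, Theorem~\ref{thm:lower} gives $(1-8/\log_2\kappa)/(\Lambda+4)$, which suffices for $\kappa\ge2^{16}$ and yields the leading constant. For $\kappa<2^{16}$ it gives at least $1/(322(16\Lambda+16))$.
\end{proof}

\section{Conclusion}

On graphs of out-degree $D$, the worst-case number of rounds needed for local swap regret $\eps$ is exponential in $1/\eps$. The base is $\Theta(\log D)$ against oblivious adversaries and exactly $D$ against adaptive ones.

Two questions remain. What is the exact oblivious base for a fixed $D$? Our bounds leave a factor of $256$. And which properties of an individual graph determine its rate? Our lower bounds concern the hardest graphs of each degree, and graphs whose balls grow slowly are much easier.

\newpage
\appendix

\section{Proof for the Forest Algorithm}
\label{app:upper}

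Shifting each $u^t$ by a constant changes neither the regret nor the algorithms. By Requirement~\ref{req:bounded} we may therefore assume in all the appendices that $\Delta=1$ and that utilities lie in $[0,1]$.

We first analyze a single fee learner. We then control the number of awake nodes and the error from sampling one of them. Finally we sum over the forest.

\begin{lemma}\label{lem:fee}
Let $\eta>0$ and $\lambda\ge0$. Let $g^1,\ldots,g^n\in\mathbb{R}^K$, where the entries of each $g^s$ differ by at most $1$. The $(\eta,\lambda)$-fee learner satisfies
\[
\max_j\sum_{s=1}^ng^s_j-\sum_{s=1}^n\ip{p^s}{g^s}+\lambda\sum_{j=1}^Km^n_j\ \le\ \lambda\kappa+\frac{\ln K}{\eta}+\frac{\eta n}{8}.
\]
\end{lemma}

\begin{proof}
The function $\psi_m$ has the continuous, bounded and nondecreasing derivative $\ln\max(m,p)$, so it is convex. For vectors $U$ and $m$ define
\[
F_{U,m}(p)=\ip pU-\frac1\eta\sum_jp_j\ln p_j-\lambda\sum_j\psi_{m_j}(p_j),\qquad \Phi(U,m)=\max_pF_{U,m}(p),
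\]
where $p$ ranges over the simplex. Because of the entropy term, the maximizer is unique and has positive entries. Write $U^s=g^1+\cdots+g^s$.

The value and derivative of $\psi_m$ at $p$ depend on $m$ only through $\max(m,p)$. Hence $F_{U^{s-1},m^{s-1}}$ and $F_{U^{s-1},m^s}$ have the same value and gradient at $p^s$. By concavity, $p^s$ maximizes both. First-order optimality and the convexity of $\psi$ give, for every $p$ in the simplex,
\[
F_{U^{s-1},m^s}(p)\le\Phi(U^{s-1},m^{s-1})-\frac1\eta\sum_jp_j\ln\frac{p_j}{p^s_j}.
\]
Add $\ip p{g^s}$ to both sides and maximize over $p$. Using Hoeffding's lemma for the second inequality,
\begin{equation}\label{eq:step}
\Phi(U^s,m^s)-\Phi(U^{s-1},m^{s-1})\le\frac1\eta\ln\sum_jp^s_je^{\eta g^s_j}\le\ip{p^s}{g^s}+\frac\eta8.
\end{equation}

By symmetry the uniform vector maximizes $F_{0,m^0}$, so $\Phi(0,m^0)=(\ln K)/\eta+\lambda\kappa$. Also $\psi_m(0)=-m$ and $\psi_m(1)=-1\le-m$. Evaluating at the $j$th unit vector thus gives $\Phi(U^n,m^n)\ge U^n_j+\lambda\sum_im^n_i$ for every $j$. Summing \eqref{eq:step} over $s$ completes the proof.
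\end{proof}

Now fix the utility sequence. For the analysis, extend the forest to depth $L+1$, with labels, thresholds and waking as in Definition~\ref{def:forest}. The added nodes are never played. Let $I_x$ be the set of rounds $t\le T$ in which $x$ is awake, and abbreviate $g^t_{v(x)}$ to $g^t_x$.

Let $\mathcal{H}_\ell$ be the $\sigma$-field generated by the thresholds at depths at most $\ell$. The updates do not depend on the sampled nodes $x^t$. So, by induction on $\ell$, for a node $x$ of depth $\ell\le L$ the set $I_x$ and the vectors $p^t_x$ are $\mathcal{H}_\ell$-measurable. This step uses obliviousness. Consequently,
\begin{equation}\label{eq:wake}
\Pr[t\in I_{xj}\mid\mathcal{H}_\ell]=1(t\in I_x)\,p^t_{x,j},\qquad
\Pr[I_{xj}\ne\emptyset\mid\mathcal{H}_\ell]=\max_{t\in I_x}p^t_{x,j}.
\end{equation}
Let $N^t_\ell$ be the number of nodes of depth $\ell$ awake in round $t$, and let $N^t=N^t_0+\cdots+N^t_L\ge W$.

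\begin{lemma}\label{lem:population}
For all $t$ and all $\ell\le L+1$ we have $E[N^t_\ell]=W$. Moreover, $E|N^t/M-1|\le\eta$.
\end{lemma}

\begin{proof}
Given $\mathcal{H}_\ell$, the count $N^t_{\ell+1}$ is a sum of independent indicators. By \eqref{eq:wake} its conditional mean is $N^t_\ell$, and so its conditional variance is at most $N^t_\ell$. Since $N^t_0=W$, induction gives $E[N^t_\ell]=W$ and $\mathrm{Var}(N^t_\ell)\le\ell W$. Therefore $E|N^t-M|\le(L+1)\sqrt{LW}=M\sqrt{L/W}\le M\eta$.
\end{proof}

\begin{lemma}\label{lem:sampling}
For each node $x$ of depth at most $L$, let
\[
B_x=\max_j\sum_{t\in I_x}g^t_{x,j}+\frac34\eta|I_x|+\frac{M\ln K}{\eta}\,1(I_x\ne\emptyset).
\]
Then $E[\Rls]\le\eta T+\frac1M\sum_xE[B_x]$.
\end{lemma}

\begin{proof}
Choosing a separate $j$ for each node with a given label can only increase \eqref{eq:regret}, so
\begin{equation}\label{eq:split}
\Rls\le\sum_x\max_j\sum_{t\in I_x}1(x^t=x)\,g^t_{x,j}.
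\end{equation}
Condition on all thresholds, and fix $x$ with $I_x\ne\emptyset$. The indicators $1(x^t=x)$ for $t\in I_x$ are independent, with means $1/N^t$. Couple them with independent indicators $\xi^t$ of mean $1/M$ so that $E|1(x^t=x)-\xi^t|=|1/N^t-1/M|$.

Let $Y_j=\sum_{t\in I_x}(\xi^t-1/M)g^t_{x,j}$. Since $e^z-1-z\le\frac34z^2$ for $|z|\le1$,
\[
E[e^{\eta Y_j}]\le\prod_{t\in I_x}\exp\left(\frac{e^{\eta g^t_{x,j}}-1-\eta g^t_{x,j}}{M}\right)\le\exp\left(\frac{3\eta^2|I_x|}{4M}\right).
\]
By Jensen's inequality,
\[
E[\max_jY_j]\le\frac1\eta\ln\sum_jE[e^{\eta Y_j}]\le\frac{\ln K}{\eta}+\frac{3\eta|I_x|}{4M}.
\]
The term of $x$ in \eqref{eq:split} therefore has conditional expectation at most
\[
\frac{B_x}{M}+\sum_{t\in I_x}\left|\frac1{N^t}-\frac1M\right|.
\]
This also holds when $I_x=\emptyset$. Round $t$ belongs to $I_x$ for exactly $N^t$ nodes, so the last sums add up to $\sum_t|1-N^t/M|$. By Lemma~\ref{lem:population}, the expectation of this total is at most $\eta T$.
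\end{proof}

We can now prove the theorem of Section~\ref{sec:upper}.

\thmupper*

\begin{proof}
With sums over the nodes $x$ of depth $\ell$, define
\[
O_\ell=\sum_x\Pr[I_x\ne\emptyset],\qquad S_\ell=E\left[\sum_x\sum_{t\in I_x}u^t(v(x))\right].
\]
Then $O_0=W$, and $0\le S_\ell\le WT$ by Lemma~\ref{lem:population}. Extend the formula for $\lambda_\ell$ to $\ell=-1$. Since $\kappa-1=\ln K$,
\[
\lambda_{\ell-1}=\kappa\lambda_\ell+\frac{(M+1)\ln K}{\eta}\quad(0\le\ell\le L),\qquad\lambda_L=0.
\]

Let $x$ have depth $\ell\le L$. If $I_x\neq\emptyset$, apply Lemma~\ref{lem:fee} to its learner, whose final $m_j$ is at least $\max_{t\in I_x}p^t_{x,j}$. This gives
\[
B_x\le\sum_{t\in I_x}\ip{p^t_x}{g^t_x}+\eta|I_x|+\lambda_{\ell-1}1(I_x\ne\emptyset)-\lambda_\ell\sum_j\max_{t\in I_x}p^t_{x,j}.
\]
If $I_x=\emptyset$, both sides are zero. Note that $\ip{p^t_x}{g^t_x}=\sum_jp^t_{x,j}u^t(v(xj))-u^t(v(x))$. Summing over the nodes of depth $\ell$ and using \eqref{eq:wake},
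\[
\sum_{x\text{ of depth }\ell}E[B_x]\le S_{\ell+1}-S_\ell+\eta WT+\lambda_{\ell-1}O_\ell-\lambda_\ell O_{\ell+1}.
\]
Both differences telescope over $\ell=0,\ldots,L$. Hence $\sum_xE[B_x]\le WT+\eta MT+\lambda_{-1}W$, and Lemma~\ref{lem:sampling} gives
\[
\frac1TE[\Rls]\le\frac1{L+1}+2\eta+\frac{\lambda_{-1}}{(L+1)T}.
\]
Finally, $\lambda_{-1}/(L+1)\le2W\kappa^{L+1}/\eta$ and $W\le(L+1)/\eta^2$. This proves the first bound. Inequality \eqref{eq:main} follows by substitution when $(L+1)\kappa^{L+1}\le T$, and otherwise it follows from $\Rls\le T$.
\end{proof}

\section{Proof for the Oblivious Lower Bound}
\label{app:lower}

We construct a graph, a random utility sequence, and a random swap map $\sigma$ that gains in expectation in every round, whatever the learner plays. This is enough because of the following consequence of \eqref{eq:regret}.

\begin{fact}\label{fact:swap}
If $\sigma$ maps each action to itself or to an out-neighbor, then $\Rls\ge\sum_{t=1}^T(u^t(\sigma(a^t))-u^t(a^t))$.
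\end{fact}

\subsection{Pointers and Heights}

Fix an integer $b\ge4$ and set
\[
n=\lceil\log_2T\rceil,\qquad H=n+2b,\qquad k=2^{b+3},\qquad Z=H+H/b+2b.
\]
Let $\mathcal{T}$ be the complete binary tree of depth $H$, and let $\delta$ be its undirected distance. For a node $x$, let $\Gamma(x)$ consist of all nodes within distance $b$ of $x$ and all ancestors of $x$ within distance $b^2$. This is a connected subtree, and
\[
|\Gamma(x)|\le1+3(2^b-1)+(b^2-b)\le2^{b+2}.
\]
For any node $y$, let $P_x(y)$ be the node of $\Gamma(x)$ nearest to $y$. It is the last node of $\Gamma(x)$ on the path from $x$ to $y$.

\begin{lemma}\label{lem:tour}
For each $x$ there are nodes $e_x(0),\ldots,e_x(k)\in\Gamma(x)$ and a map $\phi_x$ from the leaves of $\mathcal{T}$ to $\{0,\ldots,k\}$ with the following properties. Consecutive nodes satisfy $\delta(e_x(j),e_x(j+1))\le1$. The map $\phi_x$ is nondecreasing from left to right. For every leaf $y$, $e_x(\phi_x(y))=P_x(y)$.
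\end{lemma}

\begin{proof}
Follow the left-to-right depth-first tour of $\mathcal{T}$, which crosses each edge twice. When the tour crosses an edge of $\Gamma(x)$, its image under $P_x$ crosses the same edge. At all other steps the image stays put. So the image moves $2(|\Gamma(x)|-1)\le k$ times. Let $e_x$ list its successive positions, repeating the last one as needed. Let $\phi_x(y)$ be the number of moves made by the time the tour is at $y$.
\end{proof}

Next we define a height function that peaks at a given leaf $y$. For a node $x$, let $w$ be the lowest common ancestor of $x$ and $y$, and let $r=\delta(x,w)$. Put
\[
h_y(x)=\mathrm{depth}(w)-\min\{r,\ b+r/b\}+2b+H/b.
\]
The gentle slope for large $r$ keeps the range of $h_y$ near $H$ rather than $2H$, which matters for the leading constant. The distant ancestors in $\Gamma(x)$ make up for this slope.

\begin{lemma}\label{lem:height}
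For every leaf $y$ and all nodes $x,x'$:
\begin{enumerate}
\item[(a)] $b\le h_y(x)\le Z$;
\item[(b)] $|h_y(x)-h_y(x')|\le\delta(x,x')$;
\item[(c)] $h_y(P_x(y))-h_y(x)\ge b\cdot1(\delta(x,y)\ge b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $\mathrm{depth}(w)$ and $r$ lie in $[0,H]$. A step toward $y$ either lowers $r$ by one and keeps $w$, or has $r=0$ and moves $w$ down by one. Each such step raises $h_y$ by an amount in $[1/b,1]$, and by exactly $1$ if it starts with $r\le b$. Every edge of $\mathcal{T}$ is a step toward $y$ in one of its directions, which proves (b).

For (c), the left side is nonnegative since $P_x(y)$ lies on the path from $x$ to $y$. Suppose $\delta(x,y)\ge b$. If $r\le b$, the first $b$ steps of this path stay in $\Gamma(x)$ and gain $1$ each. If $b<r\le b^2$, then $w\in\Gamma(x)$ and $h_y(w)-h_y(x)=\min\{r,b+r/b\}\ge b$. If $r>b^2$, the first $b^2$ steps stay in $\Gamma(x)$ and gain at least $1/b$ each.
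\end{proof}

Both constructions below use the following independent random variables. For each node $x$, a secret $z_x$ is uniform in $\{0,1\}^k$. For each $t\le T$, a leaf $y_t$ is uniform among the $2^{2b}$ leaves below the $t$th node of depth $n$, counted from the left. We write $h_t$ for $h_{y_t}$.

In both constructions $u^t$ is a function of $y_t$ and of the first $\phi_x(y_t)$ bits of each $z_x$. The adversary is thus oblivious. Let $\mathcal{G}_t$ be generated by these bits, by $y_1,\ldots,y_t$, and by all the learner's random coins. Since each $\phi_x$ is nondecreasing, $u^1,\ldots,u^t$ and $a^t$ are $\mathcal{G}_t$-measurable. Given $\mathcal{G}_t$, the remaining secret bits are independent and uniform.

The leaf $y_t$ is independent of $a^t$, and at most $3\cdot2^{b-1}$ nodes lie within distance $b-1$ of any node. So for a node $x$ determined by $a^t$,
\begin{equation}\label{eq:far}
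b\Pr[\delta(x,y_t)\ge b\mid a^t]\ge b\,(1-3\cdot2^{-b-1})\ge b-1.
\end{equation}

\subsection{Graphs of Large Degree}

\begin{lemma}\label{lem:large}
If $\log_2D\ge2^{b+4}$, then $\Vobl(D,T)\ge(b-3)/(n+4b)$.
\end{lemma}

\begin{proof}
The actions are the pairs $(x,c)$ with $x\in\mathcal{T}$ and $c\in\{0,1\}^k$. There is an edge from $(x,c)$ to every other action $(x',c')$ with $x'\in\Gamma(x)$. The out-degree is at most $2^{b+2+k}\le2^{2k}\le D$.

Write $\lcp(c,z)$ for the length of the longest common prefix of two strings. Define
\[
u^t(x,c)=\frac{h_t(x)}{Z}\,1\bigl(\lcp(c,z_x)\ge\phi_x(y_t)\bigr),
\]
\[
\sigma(x,c)=(x',z_{x'}),\qquad\text{where }x'=e_x(\lcp(c,z_x)).
\]
The image of $\sigma$ always holds the correct secret, so $u^t(\sigma(x,c))=h_t(x')/Z$ in every round.

Condition on $\mathcal{G}_t$ and let $a^t=(x,c)$. Whether $\lcp(c,z_x)<\phi_x(y_t)$ is then determined. If this inequality holds, then $u^t(a^t)=0$, and the swap gains at least $b/Z$ by Lemma~\ref{lem:height}(a).

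Otherwise $\lcp(c,z_x)=\phi_x(y_t)+J$, where $J\ge0$ and $\Pr[J\ge s\mid\mathcal{G}_t]\le2^{-s}$. Hence $E[J\mid\mathcal{G}_t]\le1$. By Lemma~\ref{lem:tour}, $\delta(x',P_x(y_t))\le J$. Lemma~\ref{lem:height}(b) now gives $E[h_t(x')\mid\mathcal{G}_t]\ge h_t(P_x(y_t))-1$.

Using Lemma~\ref{lem:height}(c), in both cases we have
\[
Z\cdot E[u^t(\sigma(a^t))-u^t(a^t)\mid\mathcal{G}_t]\ge b\cdot1(\delta(x,y_t)\ge b)-1.
\]
By \eqref{eq:far} and Fact~\ref{fact:swap}, $E[\Rls]/T\ge(b-2)/Z$. The lemma follows from $Z\le(1+1/b)(n+4b)$ and $(b-2)/(1+1/b)\ge b-3$.
\end{proof}

\subsection{Graphs of Degree Two}

For small degrees we make the swap guess and check the secret one bit at a time.

\begin{lemma}\label{lem:two}
$\Vobl(2,T)\ge1/(322(\log_2T+16))$.
\end{lemma}

\begin{proof}
Take $b=4$, so that $k=128$ and $Z=5n/4+18$. For each node $x$ there are actions $(x,j)$ for $0\le j\le k$, and actions $(x,j,\beta)$ for $1\le j\le k$ and $\beta\in\{0,1\}$. Call $(x,0)$ the \emph{hub} of $x$. The edges and the swap map are as follows, for $1\le j\le k$.
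\begin{center}
\begin{tabular}{lll}
action & out-neighbors & image under $\sigma$\\ \hline
$(x,j-1)$ & $(x,j,0)$ and $(x,j,1)$ & $(x,j,z_{x,j})$\\
$(x,j,\beta)$ & $(x,j)$ and $(e_x(j-1),0)$ & the first if $\beta=z_{x,j}$, otherwise the second\\
$(x,k)$ & $(e_x(k),0)$ & $(e_x(k),0)$
\end{tabular}
\end{center}
Let $Q_t(a,\cdot)$ be the conditional law of $\sigma(a)$ given $\mathcal{G}_t$. It depends only on $y_t$ and the revealed bits. Consider the Markov chain with transition matrix $Q_t$. Let $\tau$ be its first positive time at a hub, and let $X$ be the node of that hub. From any start, $\tau\le2k+1$. With $\alpha=1/(2k+1)=1/257$, and with $E_a$ denoting expectation for the chain started at $a$, define
\[
f_t(x,0)=h_t(x),\qquad f_t(a)=E_a[h_t(X)-\alpha\tau]\quad\text{if $a$ is not a hub}.
\]
Set $u^t=f_t/Z$, which lies in $[0,1]$ by Lemma~\ref{lem:height}(a). Given $\mathcal{G}_t$, the expected gain of the swap is $(Q_tf_t-f_t)(a^t)/Z$.

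If $a$ is not a hub, conditioning on the first step of the chain shows that $(Q_tf_t-f_t)(a)=\alpha$.

Now let $a=(x,0)$. The chain passes from $(x,j-1)$ to $(x,j)$ with probability $1$ for $j\le\phi_x(y_t)$, and with probability $1/2$ for larger $j$. Thus $X=e_x(\phi_x(y_t)+J)$, where $J\ge0$ and $E_a[J]\le1$. By Lemmas~\ref{lem:tour} and~\ref{lem:height},
\[
(Q_tf_t-f_t)(a)=E_a[h_t(X)-\alpha(\tau-1)]-h_t(x)\ge b\cdot1(\delta(x,y_t)\ge b)-2.
\]
By \eqref{eq:far}, given $a^t=a$ this has expectation at least $b-3=1\ge\alpha$.

Every round therefore gains at least $\alpha/Z$ in expectation. The lemma follows from Fact~\ref{fact:swap} and $257(5n/4+18)\le322(\log_2T+16)$.
\end{proof}

\thmlower*

\begin{proof}
The second bound follows from Lemma~\ref{lem:two}, since $\Vobl$ is nondecreasing in $D$. The first is trivial unless $\kappa>256$. In that case $D\ge16$, which implies $\kappa\le\log_2D$. So Lemma~\ref{lem:large} applies with $b=\lfloor\log_2\kappa\rfloor-4\ge4$. For this choice, $b-3\ge\log_2\kappa-8$ and $n+4b\le\log_2T+4\log_2\kappa$.
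\end{proof}

\section{Proof for Adaptive Adversaries}
\label{app:adaptive}

\thmadaptive*

\begin{proof}[Proof of the lower bound]
The actions are the finite strings over $\{1,\ldots,D\}$, with an edge from $a$ to each one-letter extension $aj$. Let $\mathrm{last}(a)$ be the final letter of $a$, or $1$ if $a$ is empty. Put
\[
\Lambda=\log_DT,\quad\gamma=\frac1{6\sqrt{\Lambda+1}},\quad\rho=\frac{1+2\gamma}{D},\quad\ell=\lceil(1+6\gamma)\Lambda\rceil,\quad Z=\ell+1+\frac2\gamma.
\]
We have $\ln(1/\rho)\ge\ln D-2\gamma\ge(1-3\gamma)\ln D$. Also $(1-3\gamma)(1+6\gamma)\ge1$, because $\gamma\le1/6$. Hence $T\rho^\ell\le1$. Furthermore $Z\le\Lambda+15\sqrt{\Lambda+1}$, so it suffices to force expected regret $T/Z$.

Let $S_t$ be the set of actions played before round $t$. The adversary keeps a distribution $q^t_a$ on letters for each action $a$, initially uniform. In round $t$ it draws a fresh uniformly random set $J_t$ of $\lfloor D/2\rfloor$ letters. After the round, if $a^t\notin S_t$, it sets
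\[
q^{t+1}_{a^t}=(1-\gamma)\,\mathrm{Unif}\{1,\ldots,D\}+\gamma\,\mathrm{Unif}(J_t).
\]
No other distribution changes. Since $D/\lfloor D/2\rfloor\le3$, every probability $q^t_a(j)$ is at most $\rho$.

Consider the infinite walk that starts at $a$ and appends letters according to $q^t$. Let $w_t(a)$ be the expected number of elements of $S_t$ that it visits, counting the start. Then
\begin{equation}\label{eq:green}
w_t(a)-\sum_jq^t_a(j)\,w_t(aj)=1(a\in S_t).
\end{equation}
The first $\ell$ positions contribute at most $\ell$ to $w_t(a)$. Any vertex at distance at least $\ell$ is visited with probability at most $\rho^\ell$, and $|S_t|\le T$. So $0\le w_t\le\ell+1$. The adversary plays
\[
u^t(a)=\frac1Z\left(\ell+1-w_t(a)+\frac2\gamma\,1(\mathrm{last}(a)\in J_t)\right)\in[0,1],
\]
which does not depend on $a^t$.

The distribution of an action never changes after its first play, so $q^{T+1}_{a^t}=q^{t+1}_{a^t}$. Bounding the maximum for each $a$ in \eqref{eq:regret} from below by the $q^{T+1}_a$-average over its children,
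\[
\Rls\ge\sum_{t=1}^T\left(\sum_jq^{t+1}_{a^t}(j)\,u^t(a^tj)-u^t(a^t)\right).
\]
Condition on the first $t-1$ rounds and on $a^t=a$. The set $J_t$ is still uniform, and contains each letter with probability $s=\lfloor D/2\rfloor/D\le1/2$.

If $a\in S_t$, then $q^{t+1}_a=q^t_a$. The terms involving $J_t$ cancel in expectation, and by \eqref{eq:green} the $t$th summand has expectation $1/Z$.

If $a\notin S_t$, then $q^{t+1}_a$ has the uniform distribution $q^t_a$ as its mean. The terms involving $w_t$ cancel in expectation by \eqref{eq:green}. The distribution $q^{t+1}_a$ gives $J_t$ mass $(1-\gamma)s+\gamma$, so the summand has expectation
\[
\frac{2}{\gamma Z}\bigl((1-\gamma)s+\gamma-s\bigr)=\frac{2(1-s)}{Z}\ge\frac1Z.
\]
Summing over $t$ gives $E[\Rls]\ge T/Z$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Give each $a\in V_L$ an $(\eta,0)$-fee learner, updated with $g^t_a$ only when $a^t=a$. Let $p^t_a$ be its current vector. In round $t$ consider the walk with $X_0=\rt$ that moves from $a$ to $\nu_j(a)$ with probability $p^t_{a,j}$. Using fresh randomness, play $X_\ell$ for a uniform $\ell\in\{0,\ldots,L\}$. Lemma~\ref{lem:fee} and \eqref{eq:regret} give
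\[
\Rls\le\sum_{t=1}^T\ip{p^t_{a^t}}{g^t_{a^t}}+\frac{|V_L|\ln K}{\eta}+\frac{\eta T}{8}.
\]
Given the past and $u^t$, the $t$th inner product has expectation
\[
\frac1{L+1}\sum_{\ell=0}^LE[u^t(X_{\ell+1})-u^t(X_\ell)]\le\frac1{L+1}.
\]
Taking $\eta=\sqrt{8|V_L|\ln K/T}$ gives the stated bound.
\end{proof}

\end{document}
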